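# A SHORT PROOF OF CONVERGENCE FOR CONVEXITY-PRESERVING SIGNAL RECOVERY WITH THE LINEARLY INVOLVED GMC PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of [Abe, Yamagishi, Yamada'19] on least squares with the linearly involved generalized minimax concave (GMC) penalty. Assume that the cost function is convex and that the linear operator inside the penalty has full row rank. The theorem represents the minimizers by the fixed points of an explicit operator and shows that, under stepsize conditions, this operator is averaged nonexpansive and its iterates converge. Our proof works directly from the definitions, without conjugate functions, maximal monotonicity, or the composition theorem for averaged operators. It also shows that a minimizer exists. One stepsize condition was printed with $\|B^\mathsf{T}B\|_2^2$, and we show by an example that the theorem is false in that form. We prove it with $\|B^\mathsf{T}B\|_2$, as in the later literature, which covers the printed statement whenever $\|B\|_2\ge1$ or $B=\mathrm O$.

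***Index Terms***— Signal recovery, generalized minimax concave penalty, overall convexity, averaged nonexpansive operator

## 1. INTRODUCTION

A signal $x$ whose transform $Lx$ is sparse can be estimated from an observation $y$ through the model

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ J(x):=\frac12\|y-Ax\|^2+\mu\Psi_B(Lx),\quad \mu>0,\tag{1}$$

where $\Psi_B$ is Selesnick's GMC penalty [7]. Although $\Psi_B$ is nonconvex in general, $J$ is convex for suitable $B$. For this case, Abe, Yamagishi, and Yamada [1] introduced an operator $T_{\rm LCP}$, modeled on primal-dual splitting [8, 9]. They stated that its fixed points give exactly the minimizers of $J$, that it is averaged nonexpansive in a suitable metric, and hence that its iterates converge [1, Theorems 1 and 2].

The paper [1] contains no proofs. A proof for more general penalties appeared in [2], and extensions are found in [3–6]. The established route has three stages.

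1. The cost $J$ is decomposed into convex terms, one of which involves the conjugate of $\|\cdot\|_1+\frac12\|B\cdot\|^2$. Subdifferential calculus is then applied under a relative interior condition.
2. The operator is factored into a forward step and the resolvent of a maximally monotone operator. Each factor is shown to be averaged in the new metric, and the composition theorem [10] gives the constant.
3. The existence of a minimizer, implicit in [1, 2], is obtained from recession functions and a theorem of Auslender [5, 6].

It is natural to ask: *does the theorem need any of this machinery?*

We show that it does not. In place of the first stage, we squeeze $J$ between two convex models that have the same optimality condition. In place of the second, we take one inner product and complete squares. In place of the third, we use two lower bounds on $J$. The only auxiliary fact is the optimality condition for a convex $\ell_1$ model, proved in the Appendix. The same argument covers the more general penalties of [2] (Remark 2). One exponent in the stepsize conditions of [1] has to be corrected (Remark 1 and Section 4).

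The individual ingredients have precedents. Lemma 1 is a quantitative form of the differentiability of the generalized Huber function [7]. Our upper model is the linearization used in difference-of-convex algorithms (see [11] for this class of problems), and our lower model reflects the saddle-point view of [7, 12]. The splitting behind (13) is that of [2, 8, 9], and (14) is the usual cocoercivity estimate for a quadratic. The contribution here is their arrangement into a complete elementary proof.

## 2. PRELIMINARIES

### 2.1. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_2$ for the spectral norm of a matrix. For $\mathcal P\succ\mathrm O$, let $\langle z,z'\rangle_{\mathcal P}:=\langle z,\mathcal Pz'\rangle$, with induced norm $\|\cdot\|_{\mathcal P}$. Throughout, $\psi:=\|\cdot\|_1$ on $\mathbb R^l$, and

$$\partial\psi(u):=\{w\mid \psi(u')\ge\psi(u)+\langle w,u'-u\rangle\ \text{ for all }u'\}.$$

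For $\lambda>0$, let $\mathrm{Soft}_\lambda(a)_i:=\mathrm{sign}(a_i)\max\{|a_i|-\lambda,0\}$. The projection onto $[-1,1]^l$ is $\mathrm P_{[-1,1]^l}=\mathrm{Id}-\mathrm{Soft}_1$. Coordinate by coordinate, one sees that

$$p=\mathrm{Soft}_\lambda(a)\iff a-p\in\lambda\,\partial\psi(p).\tag{2}$$

If $\Phi$ is $\mathrm{Soft}_\lambda$ or $\mathrm P_{[-1,1]^l}$, then $\Phi$ and $\mathrm{Id}-\Phi$ both act on each coordinate as nondecreasing functions. Hence

$$\big\langle\Phi(a)-\Phi(a'),\ (a-a')-(\Phi(a)-\Phi(a'))\big\rangle\ge0.\tag{3}$$

**Fact 1** (Optimality for convex models; see Appendix)**.** *Let $q$ be a convex quadratic function, let $\lambda>0$, and let $K$ be a matrix with $l$ rows and rank $l$. Then $x$ minimizes $q+\lambda\psi\circ K$ if and only if $\nabla q(x)+\lambda K^\mathsf Tw=0$ for some $w\in\partial\psi(Kx)$.*

### 2.2. The GMC penalty

For $B\in\mathbb R^{m\times l}$, put $M:=B^\mathsf TB$. The GMC penalty is $\Psi_B:=\psi-E$, where

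$$E(u):=\min_{v\in\mathbb R^l}\Big[\psi(v)+\frac12\|B(u-v)\|^2\Big].$$

The minimum is attained because the bracket is continuous and coercive in $v$.

**Lemma 1** (Two-sided bound)**.** *A point $v$ attains the minimum in $E(u)$ if and only if $s:=M(u-v)\in\partial\psi(v)$. In that case, for every $u'$,*

$$0\le E(u')-E(u)-\langle s,u'-u\rangle\le\frac12\|B(u'-u)\|^2.\tag{4}$$

*In particular, $E$ is continuous.*

*Proof.* The first claim is Fact 1 with $K=\mathrm I_l$. For the upper bound, use $v$ as a candidate in $E(u')$ and expand the square. For the lower bound, add the inequalities

$$\psi(v')\ge\psi(v)+\langle s,v'-v\rangle,$$

$$\tfrac12\|B(u'-v')\|^2\ge\tfrac12\|B(u-v)\|^2+\langle s,(u'-v')-(u-v)\rangle,$$

and minimize over $v'$. ∎

## 3. FIXED POINT CHARACTERIZATION AND CONVERGENCE

### 3.1. The model and its overall convexity

**Problem 1.** Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times l}$, $y\in\mathbb R^m$, and $\mu>0$, and let $L\in\mathbb R^{l\times n}$ have rank $l$. Assume that $J$ in (1) is convex. Find a point of $\mathcal S:=\arg\min J$.

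Convexity is used only through the next statement. It is part of [1, Proposition 1], and we prove it for completeness.

**Lemma 2.** *In Problem 1, $G:=A^\mathsf TA-\mu L^\mathsf TML\succeq\mathrm O_n$.*

*Proof.* Fix $h\in\mathbb R^n$. For small $t\ge0$ we have $tMLh\in[-1,1]^l=\partial\psi(0)$, so $v=0$ attains $E(tLh)$ by Lemma 1. For such $t$,

$$J(th)=\tfrac12\|y\|^2+t\big(\mu\psi(Lh)-\langle y,Ah\rangle\big)+\tfrac{t^2}2\langle h,Gh\rangle.$$

Convexity in $t$ gives $\langle h,Gh\rangle\ge0$. ∎

### 3.2. How to prove the main theorem directly

Let $\mathcal H:=\mathbb R^n\times\mathbb R^l\times\mathbb R^l$ and $\mathcal Q(x,v,w):=x$. For $\sigma,\tau>0$, the operator $T=T_{\rm LCP}:(x,v,w)\mapsto(\xi,\zeta,\eta)$ of [1] is

$$\begin{aligned}
\xi&:=x-\tfrac1\sigma\big[Gx+\mu L^\mathsf T(Mv+w)-A^\mathsf Ty\big],\\
\zeta&:=\mathrm{Soft}_{\mu/\tau}\big[v+\tfrac\mu\tau M\big(L(2\xi-x)-v\big)\big],\\
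\eta&:=\mathrm P_{[-1,1]^l}\big[w+L(2\xi-x)\big].
\end{aligned}\tag{5}$$

**Theorem 1.** *In Problem 1, the following hold.*

*(a) For all $\sigma,\tau>0$, we have $\mathcal S=\mathcal Q(\mathrm{Fix}(T))\ne\emptyset$.*

*(b) Let $\sigma,\tau>0$ and $\kappa>1$ satisfy*

$$\sigma\mathrm I_n-\tfrac{\mu^2}\tau L^\mathsf TM^2L-\mu L^\mathsf TL\succ\mathrm O_n,\tag{6a}$$

$$\sigma\mathrm I_n-\tfrac\kappa2A^\mathsf TA-\mu L^\mathsf TL\succeq\mathrm O_n,\tag{6b}$$

$$\tau\ge\big(\tfrac\kappa2+\tfrac2\kappa\big)\mu\|M\|_2.\tag{6c}$$

*Then*

$$\mathcal P:=\begin{bmatrix}\sigma\mathrm I_n&-\mu L^\mathsf TM&-\mu L^\mathsf T\\-\mu ML&\tau\mathrm I_l&\mathrm O_l\\-\mu L&\mathrm O_l&\mu\mathrm I_l\end{bmatrix}\succ\mathrm O_{n+2l},$$

*and $T$ is $\frac\kappa{2\kappa-1}$-averaged nonexpansive with respect to $\|\cdot\|_{\mathcal P}$. That is, for all $z_1,z_2\in\mathcal H$,*

$$\tfrac{\kappa-1}\kappa\|(z_1-Tz_1)-(z_2-Tz_2)\|_{\mathcal P}^2\le\|z_1-z_2\|_{\mathcal P}^2-\|Tz_1-Tz_2\|_{\mathcal P}^2.\tag{7}$$

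**Remark 1** (The exponent in (6c))**.** Conditions (6a) and (6b) are those of [1, (12)]. The third condition is printed there with $\|M\|_2^2$ in place of $\|M\|_2=\|B\|_2^2$. If $\|B\|_2\ge1$ or $B=\mathrm O$, the printed condition implies (6c). For $0<\|B\|_2<1$, the printed theorem can fail, as Section 4 shows. The extra square is evidently a misprint, since later work of the same group uses (6c); see, e.g., [3, (10)].

*Proof of (a).* By (2) and (5), $(x,v,w)$ is a fixed point if and only if, with $s:=M(Lx-v)$,

$$s\in\partial\psi(v),\qquad w\in\partial\psi(Lx),\qquad A^\mathsf T(Ax-y)-\mu L^\mathsf Ts+\mu L^\mathsf Tw=0.\tag{8}$$

Fix any $x$, and any $v$ satisfying the first condition. Such a $v$ exists by Lemma 1. Define

$$q_+(x'):=\tfrac12\|y-Ax'\|^2-\mu E(Lx)-\mu\langle s,L(x'-x)\rangle,$$

$$q_-(x'):=q_+(x')-\tfrac\mu2\|BL(x'-x)\|^2.$$

These quadratics are convex, with Hessians $A^\mathsf TA$ and $G$. Both have gradient $A^\mathsf T(Ax-y)-\mu L^\mathsf Ts$ at $x$. By (4),

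$$q_-+\mu\psi\circ L\ \le\ J\ \le\ q_++\mu\psi\circ L,\quad\text{with equalities at }x.\tag{9}$$

If $x$ minimizes $J$, then it minimizes the upper bound, and Fact 1 supplies a $w$ satisfying (8). Conversely, if some $w$ satisfies (8), then $x$ minimizes the lower bound by Fact 1, and hence minimizes $J$. Thus $\mathcal S=\mathcal Q(\mathrm{Fix}(T))$.

For existence, use the candidates $v=Lx$ and $v=0$ in $E(Lx)$. Together with $G\succeq\mathrm O_n$, they give

$$J(x)\ge\tfrac12\|y-Ax\|^2,\qquad J(x)\ge\mu\psi(Lx)-\langle y,Ax\rangle.\tag{10}$$

So $Ax$, and then $Lx$, is bounded on $\{x\mid J(x)\le J(0)\}$. Now $J(x)$ is a continuous function of the pair $(Ax,Lx)$, which ranges over a linear subspace. This function has a nonempty compact sublevel set in that subspace, so it attains its minimum. ∎

*Proof of (b).* Let $C:=\mathrm{diag}(G,\mu M,\mathrm O_l)\succeq\mathrm O$. For $z=(x,v,w)$,

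$$\langle z,\mathcal Pz\rangle=\big\langle x,(\sigma\mathrm I_n-\tfrac{\mu^2}\tau L^\mathsf TM^2L-\mu L^\mathsf TL)x\big\rangle+\tau\|v-\tfrac\mu\tau MLx\|^2+\mu\|w-Lx\|^2,\tag{11}$$

so $\mathcal P\succ\mathrm O$ by (6a). Expand the middle square, drop the last one, and apply (6b) and (6c):

$$\begin{aligned}\langle z,\mathcal Pz\rangle&\ge\tfrac\kappa2\|Ax\|^2+\mu\big(\tfrac\kappa2+\tfrac2\kappa\big)\|Bv\|^2-2\mu\langle BLx,Bv\rangle\\&=\tfrac\kappa2\langle z,Cz\rangle+\tfrac{\mu\kappa}2\|BLx-\tfrac2\kappa Bv\|^2.\end{aligned}\tag{12}$$

Hence $C\preceq\frac2\kappa\mathcal P$.

For the rest of the proof, the letters denote differences:

$$d=(x,v,w):=z_1-z_2,\qquad d^+=(\xi,\zeta,\eta):=Tz_1-Tz_2,\qquad r:=d-d^+.$$

The first line of (5) gives $\sigma(x-\xi)=Gx+\mu L^\mathsf T(Mv+w)$. By (3), the other two lines give $\langle\zeta,a\rangle\ge0$ and $\langle\eta,b\rangle\ge0$, where

$$a:=\tau(v-\zeta)+\mu M\big(L(2\xi-x)-v\big),\qquad b:=\mu\big(w-\eta+L(2\xi-x)\big).$$

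Multiplying out row by row, we obtain

$$\mathcal Pr=Cd+\mu\begin{bmatrix}L^\mathsf T(M\zeta+\eta)\\-ML\xi\\-L\xi\end{bmatrix}+\begin{bmatrix}0\\a\\b\end{bmatrix}.\tag{13}$$

The middle vector is orthogonal to $d^+$, and the last has nonnegative inner product with $d^+$. Therefore

$$\langle d^+,r\rangle_{\mathcal P}\ge\langle d^+,Cd\rangle=\tfrac14\langle d+d^+,C(d+d^+)\rangle-\tfrac14\langle r,Cr\rangle\ge-\tfrac1{2\kappa}\|r\|_{\mathcal P}^2.\tag{14}$$

It follows that

$$\|d\|_{\mathcal P}^2-\|d^+\|_{\mathcal P}^2=\|r\|_{\mathcal P}^2+2\langle d^+,r\rangle_{\mathcal P}\ge\big(1-\tfrac1\kappa\big)\|r\|_{\mathcal P}^2,$$

which is (7). ∎

**Theorem 2** (Convergence)**.** *In Problem 1, let $\sigma,\tau>0$ and $\kappa>1$ satisfy (6a)–(6c). For every $z_0\in\mathcal H$, the sequence $z_{k+1}=Tz_k$ converges to a point $z^\star\in\mathrm{Fix}(T)$, and $\mathcal Qz_k\to\mathcal Qz^\star\in\mathcal S$.*

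*Proof.* This is the classical Fejér argument. By Theorem 1(a), $\mathrm{Fix}(T)\neq\emptyset$. For every $\bar z\in\mathrm{Fix}(T)$, (7) gives

$$\tfrac{\kappa-1}\kappa\|z_k-Tz_k\|_{\mathcal P}^2\le\|z_k-\bar z\|_{\mathcal P}^2-\|z_{k+1}-\bar z\|_{\mathcal P}^2.$$

Thus $\|z_k-\bar z\|_{\mathcal P}$ is nonincreasing and $z_k-Tz_k\to0$. The bounded sequence $(z_k)$ has a cluster point $z^\star$, which is fixed because $T$ is continuous. Taking $\bar z=z^\star$ shows that $z_k\to z^\star$. Finally, $\mathcal Qz^\star\in\mathcal S$ by Theorem 1(a). ∎

**Remark 2** (General penalties)**.** The brevity of the proof does not depend on the $\ell_1$ norm. As in [2], let $\psi:\mathbb R^l\to\mathbb R$ be convex and coercive, let $L$ and the number of rows of $B$ be arbitrary, and assume $G\succeq\mathrm O_n$, so that Lemma 2 is not needed. In (5), replace $\mathrm{Soft}_\lambda$ by $\mathrm{Prox}_{\lambda\psi}$ and $\mathrm P_{[-1,1]^l}$ by $\mathrm{Id}-\mathrm{Prox}_\psi$. Theorems 1 and 2 then hold with three changes to the proof.

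- Fact 1 is valid for every finite convex $\psi$ and every $K$, by the sum and chain rules [13, Theorems 23.8 and 23.9].
- Relation (2) is Fact 1 with $K=\mathrm I_l$, and (3) follows from (2) by adding two subgradient inequalities.
- The second bound in (10) acquires the constant $-\mu\psi(0)$.

The later stepsize rule, namely (6c) together with strict inequality in (6b), is also covered. It implies (6a), because

$$\tfrac{\mu^2}\tau\|MLx\|^2\le\tfrac{\kappa\mu}2\|BLx\|^2\le\tfrac\kappa2\|Ax\|^2.$$

## 4. NUMERICAL EXAMPLE

The following exact computation shows that the correction in Remark 1 is needed. Take $m=n=l=1$ and

$$A=L=1,\quad B=1/\sqrt8,\quad\mu=8,\quad y=0,\quad(\sigma,\tau,\kappa)=(15,\tfrac14,2).$$

Then $J(x)=8|x|$ for $|x|\le8$, and $J(x)=x^2/2+32$ otherwise. So $J$ is convex and $\mathcal S=\{0\}$. The left sides of (6a) and (6b) equal $3$ and $6$, and $\tau=(\frac\kappa2+\frac2\kappa)\mu\|M\|_2^2$. Hence all the conditions printed in [1, (12)] hold.

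Here (5) reads

$$\xi=x-\tfrac{v+8w}{15},\qquad\zeta=\mathrm{Soft}_{32}\big[4(2\xi-x)-3v\big],\qquad\eta=\mathrm P_{[-1,1]}\big[w+2\xi-x\big].$$

For $z=(\frac23,12,1)$, we get $\xi=-\frac23$, $\zeta=\mathrm{Soft}_{32}(-44)=-12$, and $\eta=-1$. Thus $Tz=-z$, and $T(-z)=z$ because $T$ is odd. Starting from $z$, the iterates $x_k=(-1)^k\frac23$ do not converge. Inequality (7) also fails for the pair $(z,-z)$: its right side is zero and its left side is positive.

## 5. CONCLUDING REMARK

For the convex model in Problem 1, the fixed point characterization follows from the two-sided bound (9), and the existence of a minimizer from (10). Under (6a)–(6c), averaged nonexpansiveness with constant $\frac\kappa{2\kappa-1}$ follows from (11)–(14), and convergence is an immediate consequence. With the exponent corrected, this proves Theorems 1 and 2 of [1] in full.

### Appendix

*Proof of Fact 1.* Suppose that such a $w$ exists. Adding the gradient inequality for $q$ to $\lambda$ times the subgradient inequality for $\psi$ shows that $x$ is a minimizer.

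Conversely, let $x$ be a minimizer. Compare $x$ with $x+th$ for $0<t\le1$, use the convexity of $\psi$, divide by $t$, and let $t\downarrow0$. This gives, for every $h$,

$$\langle\nabla q(x),h\rangle+\lambda\big[\psi(Kx+Kh)-\psi(Kx)\big]\ge0.$$

Taking $\pm h\in\ker K$ shows that $\nabla q(x)\perp\ker K$, so $\nabla q(x)=-\lambda K^\mathsf Tw$ for some $w$. The inequality becomes $\psi(Kx+Kh)\ge\psi(Kx)+\langle w,Kh\rangle$. Since $K$ is onto, $w\in\partial\psi(Kx)$. ∎
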